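# A cube-root limit on approximating the Neural Tangent Kernel with layered Gaussian ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Neural Tangent Kernel (NTK) of a fully-connected deep network with $N$ parameters lies at distance $N^{-1/4}$ from its infinite-width limit. Geiger et al. built a scaling theory of generalization on this exponent, and proposed ensembles as a better use of a parameter budget. We determine how far the exponent can be improved by rewiring. We consider ReLU networks without offsets, with a fixed number $L\ge2$ of hidden layers, unit-norm inputs and independent Gaussian weights. Above the input layer, consecutive layers may be connected in any way, with any normalized variances. We prove that the bias $b$ and the variance $v$ of the NTK always satisfy $bv\ge c/N$. Hence no such network has root-mean-square error below order $N^{-1/3}$. An ensemble of about $N^{1/3}$ networks of width about $N^{1/3}$ attains this rate. The same exponent is optimal for the function learnt by the linearized dynamics, with a lower bound that already holds for one training point. Finally, for fully-connected networks in dimension $d$ with bounded layer norms and a non-vanishing signal, no choice of weights brings the exponent above $\frac14+\frac1{2(d-1)}$.

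## Introduction

A very wide network, suitably parametrized, learns like a kernel method [1]. Geiger et al. [2] argued that the main departure from this limit comes from the randomness of the kernel at initialization. A deep network of width $h$ has $N\sim h^2$ parameters, but each layer averages over only $h$ neurons. Its kernel therefore fluctuates by $N^{-1/4}$, much more than an average of $N$ independent terms would. They concluded that a budget is better spent on several smaller networks.

An ensemble is one way among many to distribute $N$ connections. One could also prune a wide network, use an expander graph, share neurons between members, or mix neurons of very different fan-ins so that their errors cancel. In this work, we ask whether any such design does better. We study layered ReLU networks of fixed depth, without offsets, on the sphere.

First, for independent Gaussian weights with normalized variances, we find the mean square error of the NTK for every wiring, up to constants that depend only on the depth. It is $D^2+V$, where $D$ and $V$ are collision probabilities of random walks on the wiring. These numbers satisfy $DVN\ge1$. The optimal exponent is therefore $1/3$, and ensembles attain it.

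The difficulty is to exclude cancellations in the bias, including those due to narrow parts of the network, where no expansion in the width is available. We use the cusp of the kernel at coinciding inputs. The cusp is created by neurons that switch on or off. A neuron at its switching point has lost one Gaussian degree of freedom, so its gradient is smaller than usual. This effect has the same sign for every neuron.

Second, we transfer the result to the function learnt with the kernel frozen at initialization. This includes, up to an arbitrarily small loss in the exponent, averages of separately trained networks.

Finally, we keep the network fully connected and allow arbitrary weights of normal scale. In high dimension, the exponent $1/4$ then cannot be improved appreciably.

### Related works

For fully-connected networks, Hanin and Nica [3] computed moments of the ReLU NTK on the diagonal, where it is unbiased in the present model. Corrections in inverse width are developed in [4–6]. Littwin et al. [7] are closest to our question. They train ensembles as single models and choose the number and width of the members to minimize the variance of the NTK under a parameter budget. Golubeva et al. [8] widen networks at fixed $N$ by random sparsification, and compute the distance to the Gaussian process kernel for one hidden layer. Convergence of the NTK under random pruning is proved in [9].

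For random feature regression with optimal ridge, splitting a budget does not help [10]. For residual networks, upper bounds on the distance to the limit have been optimized over the shape of the network [11].

All these works treat particular families of architectures. The rate $N^{-1/3}$ for ensembles is what the known $1/h$ corrections suggest. What is new, to our knowledge, is the lower bound for all wirings. We borrow from [12] the replacement of ReLU gates by independent coins. The importance of the cusp for the limiting kernel is known from [13].

## 1. Setting

### 1.1 Network Model

Inputs lie on the unit sphere of $\mathbb R^d$, $d\ge2$. Fix $L\ge2$. A *wiring* consists of finite hidden layers $I_1,\dots,I_L$, an output layer $I_{L+1}=\{o\}$, and a probability vector $(s_{ij})_{j\in I_{l-1}}$ for each $i\in I_l$ with $l\ge2$. The fan-in $k_i$ is the number of $j$ with $s_{ij}>0$. The pre-activations are

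$$z_i=W_i\cdot a_i,\qquad a_i=x\ \ (i\in I_1),\qquad a_i=\big(\sqrt{2s_{ij}}\,(z_j)_+\big)_{j:\,s_{ij}>0}\ \ \text{otherwise}.$$

The output is $z_o$. The $N=d|I_1|+\sum_ik_i$ weights are independent standard Gaussians, except in Section 6.

Let $\chi_i=1_{z_i>0}$ be the *gate* of neuron $i$. Gradients with respect to the weights are given by $\nabla z_i=a_i\oplus J_iW_i$. Here $J_i$ has columns $\sqrt{2s_{ij}}\,\chi_j\nabla z_j$, and $J_i=0$ in the first layer.

A prime denotes evaluation at a second input $x'$, at angle $\theta$ from $x$. We set $\Theta_i=\langle\nabla z_i,\nabla z_i'\rangle$. The NTK is $\Theta=\Theta_o$. Its infinite-width limit [1] is $\Theta_\infty=\Theta^{(L+1)}$, where $\theta_1=\theta$, $\Theta^{(1)}=\cos\theta$, and

$$\cos\theta_{l+1}=\frac{\sin\theta_l+(\pi-\theta_l)\cos\theta_l}{\pi},\qquad \Theta^{(l+1)}=\cos\theta_{l+1}+\Big(1-\frac{\theta_l}\pi\Big)\Theta^{(l)}.$$

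These functions extend analytically in $\theta$ across $0$, with $\theta_l=\theta+O(\theta^2)$ and $\Theta^{(l)}=l-\frac{l(l-1)}{2\pi}\theta+O(\theta^2)$. The linear term is the cusp.

Unless stated otherwise, constants $c,C>0$ depend only on $L$ and on any moment order or polynomial degree involved. They never depend on the wiring. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_p$ for $L^p$ norms over the weights, and $\mathbb E_i$ for expectation over $W_i$ alone. Two facts are used throughout.

**Moments.** If the vectors $v_j$ depend only on the layers below $i$, then for $p\ge2$,

$$\Big\|\sum_j\sqrt{s_{ij}}\,W_{ij}v_j\Big\|_p\le C\Big\|\big(\textstyle\sum_js_{ij}|v_j|^2\big)^{1/2}\Big\|_p\le C\max_j\|v_j\|_p .$$

By induction, $z_i$, $a_i$, $J_i$, $\nabla z_i$, $(z_i'-z_i)/\theta$ and $(a_i'-a_i)/\theta$ are bounded in every $L^p$.

**Sign symmetry.** If $a_i=0$, all gates feeding $i$ are closed and $\nabla z_i=0$. Otherwise, reversing $W_i$ almost surely reverses $\chi_i$. So $\mathbb E_i[2\chi_ig]=\mathbb E_ig$ whenever $g$ is even in $W_i$ and vanishes for $a_i=0$. In particular, $\mathbb E|a_i|^2=1$ and $\mathbb E|\nabla z_i|^2=l$ for $i\in I_l$.

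### 1.2 Two Numbers Attached to a Wiring

Consider the walk that steps from $i$ to $j$ with probability $s_{ij}$. Let $t_{ij}$ be the probability that it visits $j$ when started at $i$, and let $t_j=t_{oj}$. Put $q_i=\sum_js_{ij}^2\ge1/k_i$ for $i\notin I_1$, and $q_i=0$ on $I_1$. Define

$$D=\sum_{i\text{ hidden}}t_iq_i,\qquad V=\sum_{i\text{ hidden}}t_i^2,\qquad V_L=\sum_{i\in I_L}t_i^2 .$$

Thus $1/D$ is an effective fan-in and $1/V$ is an effective width. Hölder's inequality gives

$$1\le\sum_{i\in I_L}(t_iq_i)^{1/3}(t_i^2)^{1/3}k_i^{1/3}\le(DV_LN)^{1/3},\qquad\text{so}\quad D^2+V_L\ge N^{-2/3}.\tag{1}$$

We also use the local quantity $D_i=\sum_jt_{ij}q_j=q_i+\sum_js_{ij}D_j$. It satisfies $D_i\le L$ and $\sum_{i\text{ hidden}}t_iD_i\le LD$.

## 2. Relationship Between Bias, Variance and Number of Parameters

By rotation invariance, $\beta(\theta)=\mathbb E\Theta-\Theta_\infty$ depends only on the angle. Let $b=\sup_\theta|\beta(\theta)|$ and $v=\sup_\theta\operatorname{Var}\Theta$.

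**Theorem 1.** *For every wiring,*

$$cD\le b\le CD,\qquad cV\le v\le C(V+D^2).$$

*Consequently,*

$$b\,v\ge\frac cN,\qquad \sup_{x,x'}\mathbb E(\Theta-\Theta_\infty)^2\asymp D^2+V\ge N^{-2/3}.$$

*The average of $\mathbb E(\Theta-\Theta_\infty)^2$ over independent uniform inputs is also at least $cN^{-2/3}$, with $c$ depending on $L$ and $d$.*

To see that this is sharp, connect $n$ disjoint fully-connected networks of width $h\ge d$ to the output, with all vectors $(s_{ij})_j$ uniform. The kernel is then the average of $n$ independent kernels. We have

$$D=\frac{L-1}h,\qquad V=\frac L{nh},\qquad N\asymp nh^2 .$$

The theorem applied to one member gives $b\asymp1/h$ and $v\asymp1/(nh)$ for the ensemble. So all these ensembles satisfy $bv\asymp1/N$. The choice $n=1$ gives the root-mean-square error $N^{-1/4}$ of [2]. The choice $n=h$ gives the optimal $N^{-1/3}$.

The theorem is proved in the next two sections.

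## 3. Vicinity of the Cusp

### 3.1 The mean kernel

Let $S_i=\{\chi_i\ne\chi_i'\}$ and $F_i=\mathbb E[\Theta_i1_{S_i}]$. We have

$$H_i:=\mathbb E_i\Theta_i=a_i\cdot a_i'+\sum_j2s_{ij}\chi_j\chi_j'\Theta_j .$$

Since $2\chi_j\chi_j'=\chi_j+\chi_j'-1_{S_j}$, sign symmetry gives $\mathbb E[2\chi_j\chi_j'\Theta_j]=\mathbb E\Theta_j-F_j$. For a hidden neuron $i\in I_l$, define the deficit

$$\Delta_i(\theta)=\frac1\theta\Big(\frac{\theta_l}\pi\Theta^{(l)}-F_i\Big).$$

It vanishes in the first layer. Iterating the recursion and subtracting the one for $\Theta_\infty$ yields

$$\beta(\theta)=\theta\sum_{i\text{ hidden}}t_i\Delta_i(\theta)+\sum_{l=2}^{L+1}\sum_{i\in I_l}t_i\big(\mathbb E\,a_i\cdot a_i'-\cos\theta_l\big).\tag{2}$$

### 3.2 Freezing the gates

Write $x_u=x\cos u+x^\perp\sin u$, with $x'=x_\theta$. Let $\hat z_i(u)$ be the pre-activation at $x_u$ when all gates keep their values at $x$. It is a sinusoid in $u$, whose amplitude we call $R_i$. Differentiating with the gates held fixed, set

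$$w_i(u)=|\nabla\hat z_i(u)|^2,\qquad w_i=w_i(0),\qquad w_i^*=\max_uw_i(u)\le w_i(0)+w_i(\pi/2).$$

Both $R_i$ and $w_i^*$ are bounded in every $L^p$. The frozen counterpart of $S_i$ is $\hat S_i=\{\hat z_i(0)\hat z_i(\theta)<0\}$.

As in [12], the frozen gates can be treated as fair coins independent of the weights. Here is the argument. Let $c_i=\chi_i$ if $a_i\ne0$, and let $c_i$ be a fresh coin otherwise. Using $c_i$ as the gate changes nothing, because $\hat z_i$ and its gradient vanish identically when $a_i=0$.

Take independent random signs $\sigma_i$. Put $\tilde W_{ij}=\sigma_iW_{ij}\sigma_j$, and $\tilde W_i=\sigma_iW_i$ in the first layer. Given the lower layers, $(W_{ij}\sigma_j)_j$ is standard Gaussian, and reversing it reverses $c_i$ if $a_i\neq0$. So $\tilde W_i$ is standard Gaussian and independent of the fair coin $c_i$. By induction, all the $\tilde W_i$ and $c_i$ are independent.

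The linear network with weights $\tilde W$ and gates $c$ has pre-activations $\sigma_i\hat z_i(u)$ and the same $w_i(u)$. We call it the *coin model*. We use it for all frozen quantities, none of which will depend on the signs $\sigma_i$.

The coin model is invariant in law under shifts of $u$, which amount to rotating the first-layer weights. Averaging over shifts shows that

$$\mathbb E[\Phi1_{\hat S_j}]\le\frac\theta\pi\,\mathbb E\Phi\qquad\text{for every shift-invariant }\Phi\ge0.\tag{3}$$

The next lemma fixes the sign of the bias.

**Lemma 1.** *For $i\in I_l$, $l\ge2$, and $0<\theta\le1$,*

$$\mathbb E[w_i1_{\hat S_i}]\le\frac\theta\pi\Big(l-\frac{q_i}3\Big)+C\theta^3 .$$

*Proof.* In the coin model, $\hat z_j(u)=p_j\cdot\xi(u)$. Here $\xi(u)$ is the standard Gaussian vector of first-layer pre-activations. The vectors $p_j$ are independent of $\xi$ and satisfy $\mathbb E|p_j|^2=1$.

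Put $r_j=\sqrt{2s_{ij}}\,c_jp_j$ and $\Sigma=\sum_jr_jr_j^\top$. Given the $r_j$, the vector $p=p_i$ is $\mathcal N(0,\Sigma)$. Moreover,

$$w_i=|p|^2+\xi(0)^\top Q\,\xi(0),$$

where $Q$ is independent of $\xi$. The derivatives with respect to the neuron's own weights contribute $\Sigma$, so $Q\succeq\Sigma$.

Let $e=p/|p|$, with the convention $0/0=0$. If $p\neq0$, the event $\hat S_i$ depends only on the process $e\cdot\xi(u)$ and has probability $\theta/\pi$. On it, $|e\cdot\xi(0)|$ is at most $\theta$ times the amplitude of that process. The components of $\xi$ orthogonal to $e$ are independent of the event. If $p=0$, the event is empty. In both cases,

$$\mathbb E[w_i1_{\hat S_i}\mid p,Q]\le\frac\theta\pi\big(|p|^2+\operatorname{tr}Q-e^\top Qe\big)+C\theta^3\operatorname{tr}Q .$$

As $\mathbb E(|p|^2+\operatorname{tr}Q)=l$, it remains to show that $\mathbb E\,e^\top\Sigma e\ge q_i/3$. By Cauchy–Schwarz, conditionally on the $r_j$,

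$$\mathbb E\frac{p^\top\Sigma p}{|p|^2}\ge\frac{(\mathbb E\,p^\top\Sigma p)^2}{\mathbb E[|p|^2\,p^\top\Sigma p]}=\frac{(\operatorname{tr}\Sigma^2)^2}{\operatorname{tr}\Sigma\operatorname{tr}\Sigma^2+2\operatorname{tr}\Sigma^3}\ge\frac{\operatorname{tr}\Sigma^2}{3\operatorname{tr}\Sigma}\ge\sum_j\frac{|r_j|^4}{3\operatorname{tr}\Sigma}.$$

Finally, $\mathbb E[|r_j|^4/\operatorname{tr}\Sigma]\ge(\mathbb E|r_j|^2)^2/\mathbb E\operatorname{tr}\Sigma=s_{ij}^2$. ∎

### 3.3 Releasing the gates

We must carry Lemma 1 over to the true network, at angles that do not shrink with $N$. This takes two estimates. For $T\ge1$, write

$$\langle g\rangle_T=\frac1T\int_{e^{-2T}}^{e^{-T}}g(\theta)\frac{d\theta}\theta .$$

The first estimate serves for narrow parts of the network. It is proved in Appendix A.

**Lemma 2.** *For every hidden neuron, $\langle\Delta_i\rangle_T\ge q_i/(3\pi)-CT^{-1/7}$.*

The second serves for wide parts. It is proved in Appendix B.

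**Lemma 3.** *Let $0<\theta\le\pi$.*

*(a) For every hidden neuron, $|\Delta_i|\le CD_i$ and $\Delta_i\ge q_i/(3\pi)-C(\theta^{1/4}D_i+D_i^{3/2})$.*

*(b) For $i\in I_l$, $2\le l\le L+1$, we have $|\mathbb E\,a_i\cdot a_i'-\cos\theta_l|\le C\theta^2\sum_js_{ij}D_j$.*

*(c) $\|H_o-\Theta_\infty\|_2\le C(\sqrt V+D)$.*

By (b), the last sum in Eq. (2) is $O(\theta^2D)$. With (a), this gives $|\beta(\theta)|\le C\theta D$.

For the lower bound, apply to each neuron the better of the two lemmas. Since $\min(T^{-1/7},D_i^{3/2})\le T^{-1/21}D_i$, we get

$$\langle\Delta_i\rangle_T\ge\frac{q_i}{3\pi}-CT^{-1/21}D_i .$$

Now sum with weights $t_i$. For every sufficiently large $T$, depending only on $L$,

$$\langle\beta(\theta)/\theta\rangle_T\ge\Big(\frac1{3\pi}-CT^{-1/21}\Big)D\ge\frac D{10}.\tag{4}$$

We fix such a $T$ and call $[e^{-2T},e^{-T}]$ the *window*. Eq. (4) gives $b\ge e^{-2T}D/10$.

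## 4. Fluctuations of the Kernel

For $j,k$ in the same hidden layer, let $m_{jk}=2\langle\chi_j\nabla z_j,\chi_k'\nabla z_k'\rangle$. Then

$$\Theta=a_o\cdot a_o'+\sum_{j,k\in I_L}\sqrt{t_jt_k}\,m_{jk}W_{oj}W_{ok}.\tag{5}$$

Given the hidden layers, the variance of this quadratic form lies between $2\sum_jt_j^2m_{jj}^2$ and $2\sum_{j,k}t_jt_km_{jk}^2$. It equals the latter when $\theta=0$.

Let $j\ne k$. In the first layer, $m_{jk}=0$. In the other layers,

$$m_{jk}=2\chi_j\chi_k'\sum_{p,r}\sqrt{s_{jp}s_{kr}}\,W_{jp}W_{kr}m_{pr},$$

so sign symmetry gives $\mathbb Em_{jk}^2=\sum_{p,r}s_{jp}s_{kr}\mathbb Em_{pr}^2$. This recursion follows two independent walks until they meet. On the diagonal, $\mathbb Em_{jj}^2\le C$, and $\mathbb Em_{jj}^2\ge1$ when $\theta=0$.

Two independent walks from $o$ meet at a hidden neuron with probability between $V/L$ and $V$. The expected conditional variance is therefore at most $CV$, and at least $2V/L$ when $\theta=0$. The conditional mean is $H_o$, so Lemma 3(c) completes the bounds on $v$. Eq. (1) gives the two consequences.

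It remains to average over inputs. Eq. (10) in Appendix B gives $\mathbb Em_{jj}=L+O(\sqrt\theta)$ for $j\in I_L$. For $T$ large enough, we thus have $\operatorname{Var}\Theta\ge2V_L$ throughout the window. There, the density of the angle between uniform inputs is bounded below in terms of $L$ and $d$. By Eq. (4), the averaged error is at least $c(D^2+V_L)\ge cN^{-2/3}$. This proves Theorem 1. ∎

## 5. Asymptotic Error of the Learnt Function as $N\to\infty$

Consider $P$ training points $\mathbf x$ with labels $y$. Gradient flow on the square loss, started from zero output with the kernel frozen at initialization, gives at time $\tau$

$$f_\tau(x')=\frac1P\,\Theta(x',\mathbf x)\int_0^\tau e^{-s\Theta(\mathbf x,\mathbf x)/P}y\,ds .$$

Let $f^\infty_\tau$ be the same function for $\Theta_\infty$. Let $f$ and $f^\infty$ be their limits as $\tau\to\infty$. Integrals over $x'$ use the uniform probability measure. We measure the final error by

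$$\mathcal E=\mathbb E\int\min\big(1,|f-f^\infty|^2\big)\,dx',$$

so that rare large values cannot dominate. The *one-point problem* has a single training input $x$ with label $1$. For this problem, the square-hinge loss of [2] gives the same dynamics.

**Theorem 2.** *Here constants may also depend on $d$ and on the training set.*

*(a) If $\Theta_\infty(\mathbf x,\mathbf x)$ is invertible, then $\mathcal E\le C(D^2+V)$. This is $O(N^{-2/3})$ for the ensemble with $n=h$.*

*(b) For the one-point problem, every wiring has $\mathcal E\ge cN^{-2/3}$.*

*(c) Let $\bar f_\tau$ be a fixed convex combination of independent, separately trained networks with $N$ parameters in total. Put $\bar{\mathcal E}=\sup_{\tau\le1}\mathbb E\int|\bar f_\tau-f_\tau^\infty|^2dx'$. The plain average of $h$ fully-connected networks of width $h$ has $\bar{\mathcal E}\le CN^{-2/3}$. For the one-point problem, any wirings and any $\epsilon>0$, we have $\bar{\mathcal E}\ge c_\epsilon N^{-2/3-\epsilon}$.*

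*Proof.* (a) The map $\Theta\mapsto\Theta(x',\mathbf x)\Theta(\mathbf x,\mathbf x)^{-1}y$ is Lipschitz near $\Theta_\infty$, uniformly in $x'$. So $\min(1,|f-f^\infty|)\le C|\delta\Theta|$, where $\delta\Theta$ collects the errors in the entries involved. Apply Theorem 1.

(b) Here $f=\Theta(x,x')/\Theta(x,x)$, or $0$ if the denominator vanishes. Also $f^\infty=\Theta_\infty/(L+1)$, which we may assume is at least $1/2$ in the window. Let $\Omega=\Theta(x,x')-f^\infty\Theta(x,x)$. Then

$$|\Omega|\le\big(\Theta(x,x)+|\Omega|\big)\min(1,|f-f^\infty|).$$

By Cauchy–Schwarz, $\langle\mathbb E|\Omega|/\theta\rangle_T\le C\sqrt{\mathcal E}$.

Since $\mathbb E\Omega=\beta(\theta)$, Eq. (4) gives $\sqrt{\mathcal E}\ge cD$.

Next, by Eq. (5), $\Omega$ is a polynomial of degree two in $W_o$. Its diagonal coefficients are $t_j\omega_j$, where $\omega_j=m_{jj}-2f^\infty\chi_jw_j$. The $L^1$ and $L^2$ norms of Gaussian polynomials of degree two are equivalent. With Jensen's inequality, this gives

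$$\mathbb E|\Omega|\ge c\Big(\sum_{j\in I_L}t_j^2(\mathbb E|\omega_j|)^2\Big)^{1/2}.$$

If $\chi_j=1$ and $\chi_j'=0$, then $|\omega_j|\ge|a_j|^2$. Consider the event $\mathcal G_j$ of Appendix B, which has probability at least $1-CD_j$. On it, $|a_j|\ge c$ and the angle between $a_j$ and $a_j'$ is at least $c\theta$. Hence $\mathbb E|\omega_j|\ge c\theta(1-CD_j)$, and $\sqrt{\mathcal E}\ge c\sqrt{V_L}-CD$.

Together, the two bounds give $\mathcal E\ge c(D^2+V_L)$. Apply Eq. (1).

(c) For $\tau\le1$, $f_\tau$ is linear in $\Theta(x',\mathbf x)$. Its coefficients and their first two derivatives are bounded on positive semidefinite Gram matrices. So $|f_\tau-f^\infty_\tau|\le C|\delta\Theta|$, and the first-order Taylor remainder is at most $C|\delta\Theta|^2$. By Theorem 1, one network of width $h$ has bias and variance $O(1/h)$. The average of $h$ such networks has mean square error $O(h^{-2})$.

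For the lower bound, regard $g(\tau)=\bar f_\tau-f_\tau^\infty$ as a curve in $L^2$ of the weights and $x'$. A convex combination of the members' kernels is the kernel of one wiring: take their disjoint union and multiply the $s_{oj}$ by the convex weights. The derivative $\partial_\tau g(0)$ is the error of that kernel, so $\|\partial_\tau g(0)\|\ge cN^{-1/3}$.

For each member, $|\partial_\tau^kf_\tau|\le|\Theta(x,x')|\,\Theta(x,x)^{k-1}$. Hence $\|\partial_\tau^kg\|\le C_k$. Taylor's formula and equivalence of norms on polynomials of degree less than $k$ give

$$\|\partial_\tau g(0)\|\le C_k\big(\delta^{-1}\bar{\mathcal E}^{1/2}+\delta^{k-1}\big),\qquad0<\delta\le1 .$$

Take $\delta^{k-1}$ to be a small multiple of $N^{-1/3}$, with $k$ large in terms of $\epsilon$. ∎

## 6. Extension to Correlated Initializations

The experiments of [2] on fully-connected networks use orthogonal weight matrices. One may hope that a well-designed initialization removes most of the error without any rewiring. The next result limits the possible gain.

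**Theorem 3.** *Take the fully-connected wiring of width $h$, with arbitrary weight matrices of operator norm at most $B\sqrt h$. Let $a^l(x)$ be the common input vector of the neurons of layer $l$. Assume that at some input $x_0$, $|a^l(x_0)|\ge1/B$ for all $l$. Then, with $c=c(L,d,B)$,*

$$\Big(\iint(\Theta-\Theta_\infty)^2\,dx\,dx'\Big)^{1/2}\ge c\,N^{-\frac14-\frac1{2(d-1)}} .$$

For $d\ge8$, the exponent is below $1/3$. Gaussian ensembles then eventually beat all such initializations.

*Proof.* Constants here depend on $L,d,B$. We have $\nabla z_o=\bigoplus_lg^l(x)\otimes a^l(x)$, where $|g^l|\le C$ and $a^l$ is $C$-Lipschitz. Fix a small cap around $x_0$ on which each $a^l(x)$ stays within angle $\pi/3$ of $a^l(x_0)$. Use smooth coordinates $u\in\mathbb R^m$ on the cap, where $m=d-1$.

Fix a smooth $\psi\ne0$, supported in the unit ball, whose moments of order at most $m$ vanish. Place bumps $\psi_p(u)=\epsilon^{-m}\psi((u-u_p)/\epsilon)$ inside the cap, at $\nu\asymp\epsilon^{-m}$ points $u_p\in4\epsilon\mathbb Z^m$. Let

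$$K_{pr}=\iint\psi_p(u)\psi_r(u')\,\Theta\,du\,du',$$

and define $K^\infty$ in the same way from $\Theta_\infty$.

The kernel $-|u-u'|$ is strictly positive definite on functions of mean zero. So the cusp gives $K^\infty_{pp}\asymp\epsilon$ for small $\epsilon$. Derivatives of $\Theta_\infty$ of order $m+1$ are $O(|u-u'|^{-m})$. Hence $|K_{pr}^\infty|\le C\epsilon(\epsilon/|u_p-u_r|)^m$ for $p\ne r$. It follows that

$$\operatorname{tr}K^\infty\ge c\nu\epsilon,\qquad|K^\infty|\le C\sqrt\nu\,\epsilon .$$

Now $K$ is the Gram matrix of the vectors $\phi_p=\int\psi_p\nabla z_o\,du$. Up to an error $O(\epsilon)$, $\phi_p$ has the form $\bigoplus_lg_p^l\otimes a^l(u_p)$. Let $\Pi$ project onto the vectors of the form $\bigoplus_lg^l\otimes a^l(x_0)$. Its rank is $Lh+1$. By the choice of the cap, $|\phi_p|^2\le C|\Pi\phi_p|^2+C\epsilon^2$. Also $\sum_p|\Pi\phi_p|^2\le\sqrt{Lh+1}\,|K|$.

Writing $E=|K-K^\infty|$, we obtain

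$$c\nu\epsilon-\sqrt\nu\,E\le\operatorname{tr}K\le C\sqrt h\,(\sqrt\nu\,\epsilon+E)+C\nu\epsilon^2 .$$

Take $\epsilon$ to be a small multiple of $h^{-1/m}$, so that $\nu/h$ is large. Then $E\ge c\sqrt\nu\,\epsilon$. The bumps have disjoint supports, so Bessel's inequality bounds the $L^2$ error below by $c\epsilon^mE\ge ch^{-1/2-1/m}$. Finally, $N\asymp h^2$. ∎

## 7. Conclusion

For layered Gaussian ReLU networks of fixed depth, the exponent $1/4$ of [2] can be raised to $1/3$ and no further. A small variance requires many neurons, a small bias requires large fan-ins, and the parameter count pays for their product. Ensembles achieve this trade-off, so no layered wiring improves on their best error by more than a constant factor.

Our constants are far from practical, and the results should be read as statements about exponents. They measure the distance to the kernel limit. They do not decide whether a finite-size bias helps or hurts on a given task. Feature learning, weight sharing, retuned learning rates and signed averages lie outside our setting, as does the simultaneous use of sparse wiring and correlated weights.

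## Appendix A. Switches Missed by the Frozen Network

A neuron can switch without its frozen version doing so if a neuron below it switches nearby. In a narrow network the two switching points may be strongly correlated. However, each pair of such points matters only at angles comparable to its separation. Averaging over $\log\theta$ exploits this.

### A.1 Small pre-activations

Work in the coin model, and let $z=\hat z_i(u)$ with $i\in I_l$. Given the coins, $z$ is multilinear and homogeneous of degree $l$ in the weights. Gaussian integration by parts gives $\mathbb E\langle\nabla z,\nabla g\rangle=l\,\mathbb E[zg]$.

Let $\Phi\ge0$ be a polynomial of bounded degree in the weights, with coefficients that may depend on the coins. Its Hermite expansion shows that $\|\nabla\Phi\|_2\le C\|\Phi\|_2$. Taking $g=\Phi\max(-\delta,\min(z,\delta))$ gives

$$\mathbb E\big[w_i(u)\,\Phi\,1_{|\hat z_i(u)|\le\delta}\big]\le C\delta\|\Phi\|_2 .$$

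The vector $\nabla\hat z_i(u)$ is sinusoidal in $u$, so $w_i\le2w_i(\theta)+2\theta^2w_i^*$. Hence

$$\mathbb E\big[w_i\,\Phi\,1_{|\hat z_i(\theta)|\le\delta}\big]\le C(\delta+\theta^2)\|\Phi\|_2 .\tag{6}$$

Taking instead $\Phi=w_i(u)$ for $u=0,\pi/2$ gives $\mathbb E[(w_i^*)^21_{R_i\le\delta}]\le C\delta$. Thus $w_i^*=0$ almost surely on $\{R_i=0\}$, and

$$\mathbb E\big[(w_i^*)^2\log_+(1/R_i)\big]\le C.\tag{7}$$

### A.2 Error made by freezing

Let $\rho_i=z_i'-\hat z_i(\theta)$, which vanishes in the first layer. Almost surely,

$$|(z_j')_+-\chi_j\hat z_j(\theta)|\le|\rho_j|+\theta R_j1_{\hat S_j}.$$

Now $\rho_i$ is the scalar product of $W_i$ with a vector determined by the lower layers. Therefore

$$\rho_i^2\le4g_i^2\sum_js_{ij}\big(\rho_j^2+\theta^2R_j^21_{\hat S_j}\big),$$

where the $g_i$ of a layer are independent standard Gaussians, independent of the lower layers. Iterating gives $\rho_i^2\le\theta^2\sum_{j\ne i}\Gamma_{ij}R_j^21_{\hat S_j}$. The coefficient $\Gamma_{ij}$ is independent of the layers up to that of $j$, and $\|\Gamma_{ij}\|_2\le Ct_{ij}$.

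By Eq. (3), $\mathbb E[R_j^41_{\hat S_j}]\le C\theta$. So Cauchy–Schwarz gives, for any random variable $\Phi\ge0$,

$$\mathbb E[\rho_i^2\Phi]\le C\theta^{5/2}\sum_{j\ne i}t_{ij}\big(\mathbb E[\Phi^21_{\hat S_j}]\big)^{1/2}.\tag{8}$$

In particular, $\mathbb E[\rho_i^2(1+w_i^*)]\le C\theta^3$.

On $S_i\setminus\hat S_i$, we have $|\hat z_i(\theta)|\le|\rho_i|$ almost surely. For $M\ge1$, it follows that

$$1_{S_i}\le1_{\hat S_i}+1_{|\hat z_i(\theta)|\le M\theta}+\frac{\rho_i^2}{M^2\theta^2}.$$

Let $\Phi\ge0$ be a shift-invariant polynomial as in A.1. Eqs. (3), (6) and (8) give

$$\mathbb E[w_i1_{S_i}\min(1,\Phi)]\le C\theta\big(M\|\Phi\|_2+M^{-2}\big).\tag{9}$$

### A.3 Proof of Lemma 2

We may assume $l\ge2$. We have $|\Theta_i|\le\frac12(|\nabla z_i|^2+|\nabla z_i'|^2)$, and the two inputs are exchangeable. So $F_i\le\mathbb E[w_i1_{S_i}]$. By Lemma 1 and $\theta_l\Theta^{(l)}=l\theta+O(\theta^2)$, it suffices to show that

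$$\big\langle\theta^{-1}\mathbb E[w_i1_{S_i\setminus\hat S_i}]\big\rangle_T\le CT^{-1/7}.$$

Let $E_i=\hat S_i^c\cap\{|\hat z_i(\theta)|\le M\theta\}$. Splitting according to the size of $|\hat z_i(\theta)|$ gives

$$1_{S_i\setminus\hat S_i}\le1_{|\hat z_i(\theta)|\le\theta/M}+\frac{\rho_i^2}{M^2\theta^2}+\frac{M^2\rho_i^2}{\theta^2}1_{E_i}.$$

Put $e_j(\theta)=\theta^{-1}\mathbb E[(w_i^*)^21_{E_i\cap\hat S_j}]$. By Eqs. (6) and (8),

$$\theta^{-1}\mathbb E[w_i1_{S_i\setminus\hat S_i}]\le C\Big(\frac1M+\theta+M^2\sum_{j\ne i}t_{ij}\sqrt{e_j(\theta)}\Big).$$

Only outcomes with $R_i,R_j>0$ contribute to $e_j$. Let $\gamma$ be the distance, modulo $\pi$, between the zeros of $\hat z_i$ and $\hat z_j$. It is shift-invariant.

On $E_i\cap\hat S_j$, the interval $(0,\theta)$ contains a zero of $\hat z_j$ and no zero of $\hat z_i$. Under a uniform shift, this has probability at most $\min(\gamma,\theta)/\pi$. In addition, $\hat z_i$ has a zero within $2M\theta/R_i$ of $\theta$. So $\gamma\le\kappa\theta$, where $\kappa=1+2M/R_i$. Therefore

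$$e_j(\theta)\le\mathbb E\big[(w_i^*)^2\min(1,\gamma/\theta)\,1_{\gamma\le\kappa\theta}\big].$$

Whatever the value of $\gamma$, the integral of $\min(1,\gamma/\theta)1_{\gamma\le\kappa\theta}$ against $d\theta/\theta$ is at most $1+\log\kappa$. Eq. (7) now gives $\langle e_j\rangle_T\le CM/T$.

Since $\sum_jt_{ij}\le L$, the required average is at most $C(M^{-1}+e^{-T}+M^{5/2}T^{-1/2})$. Take $M=T^{1/7}$. ∎

## Appendix B. Expansion Around the Infinite-Width Limit

### B.1 The state of a neuron

Let $A_i$ be the matrix with columns $a_i$ and $(a_i'-a_i)/\theta$. Let $y_j=\big((z_j)_+,\,((z_j')_+-(z_j)_+)/\theta\big)^\top$. Above the first layer, the rows of $A_i$ are $\sqrt{2s_{ij}}\,y_j^\top$. We extend these definitions to $\theta=0$ by setting $x'=x$ and $y_j=\chi_j(\hat z_j(0),\hat z_j(\pi/2))^\top$, with $A_i=(x,x^\perp)$ in the first layer.

Define the state

$$X_i=(G_i,H_i,U_i,U_i')=(A_i^\top A_i,\ H_i,\ J_iA_i,\ J_i'A_i).$$

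Above the first layer, $X_i=\sum_js_{ij}Y_j$, where

$$Y_j=2\big(y_jy_j^\top,\ (z_j)_+(z_j')_++\chi_j\chi_j'\Theta_j,\ \chi_j\nabla z_j\,y_j^\top,\ \chi_j'\nabla z_j'\,y_j^\top\big).$$

These variables are bounded in every $L^p$. A superscript $0$ marks their values at $\theta=0$.

By A.2 and Eq. (3), $\|y_j-y_j^0\|_2\le C\sqrt\theta$. By Eq. (9) with $\Phi=M=1$, $\|(\chi_j'-\chi_j)\nabla z_j\|_2\le C\sqrt\theta$. Induction on the layers, using $\nabla z_j=a_j\oplus J_jW_j$, gives the first bound in

$$\|\chi_j'\nabla z_j'-\chi_j\nabla z_j\|_2\le C\sqrt\theta,\qquad\|Y_j-Y_j^0\|_2\le C\theta^{1/4}.\tag{10}$$

The second follows from $\|gg'\|_2\le\|g\|_2^{1/2}\|g\|_6^{1/2}\|g'\|_6$.

The limiting state is $X^{(l)}=(G^{(l)},\Theta^{(l)},0,0)$. Here $G^{(l)}$ is the Gram matrix of $e$ and $(e'-e)/\theta$, for unit vectors $e,e'$ at angle $\theta_l$. Thus $X^{(l)}=(I,l,0,0)+O(\theta)$. For $l\ge2$, $G^{(l)}$ is uniformly positive definite on $0\le\theta\le\pi$.

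Put $Z_i=X_i-X^{(l)}$ for $i\in I_l$. This vanishes in the first layer. For $l\ge2$, let $\mathcal G_i=\{|Z_i|\le r\}$, where the constant $r$ is small enough that $G_i\succeq cI$ on $\mathcal G_i$.

### B.2 Averaging over one neuron

Drop the index and suppose that $G\succ0$. Write $W=AG^{-1}\zeta+W^\perp$, where $\zeta=A^\top W\sim\mathcal N(0,G)$ is independent of $W^\perp$. The event $S$ is the wedge $\zeta_1(\zeta_1+\theta\zeta_2)<0$. Averaging over $W^\perp$ gives $\mathbb E_i[\Theta_i1_{S_i}]=\theta\,\Xi_\theta(X_i)$, where

$$\Xi_\theta(X)=\frac1\theta\,\mathbb E_\zeta\Big[1_S\big(H+\zeta^\top G^{-1}U^\top U'G^{-1}\zeta-\operatorname{tr}(G^{-1}U^\top U')\big)\Big].$$

Similarly, $\mathbb E_jY_j=\Psi_\theta(X_j)+O_j$. Here $O_j$ is the part of the last two components of $\mathbb E_jY_j$ in the rows indexed by $W_j$, and

$$\Psi_\theta(X)=\Big(\mathbb E_\zeta2yy^\top,\ \ \mathbb E_\zeta2y_1(y_1+\theta y_2)+H-\theta\Xi_\theta(X),\ \ UG^{-1}\mathbb E_\zeta2\chi\zeta y^\top,\ \ U'G^{-1}\mathbb E_\zeta2\chi'\zeta y^\top\Big).$$

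The arc-cosine recursion of Section 1.1 says that $\Psi_\theta(X^{(l)})=X^{(l+1)}$.

Outside the wedge, $y=1_{\zeta_1>0}\,\zeta$ and $\chi'=\chi$. Inside it, substitute $\zeta_1=-\theta\lambda\zeta_2$ with $0<\lambda<1$. The Jacobian is $\theta|\zeta_2|$, and $y$ becomes affine in $\theta$. Hence $\Xi_\theta$ and $\Psi_\theta$ are jointly smooth in $(\theta,X)$, including at $\theta=0$. On bounded sets of states with $G\succeq cI$, their derivatives are bounded independently of $N$.

Let $\Pi$ be the projection onto the components $(G,H)$. We need two further properties.

- $\Xi_\theta$ and $\Pi\Psi_\theta$ involve $U,U'$ only through $U^\top U'$. So their first derivatives at $X^{(l)}$ act only on $\Pi Z$.
- At $\theta=0$, sign symmetry gives $\Pi\mathbb E_jY_j=(G_j,(G_j)_{11}+H_j)$. This is linear in $X_j$, and it holds even if $G_j$ is singular.

### B.3 Propagation through the layers

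For $j\in I_l$, let $\Lambda$ be the derivative of $\Psi_\theta$ at $X^{(l)}$, with $\Lambda=0$ for $l=1$. Define

$$\eta_j=Y_j-\mathbb E_jY_j,\qquad\mathcal R_j=\mathbb E_jY_j-O_j-X^{(l+1)}-\Lambda Z_j .$$

In the first layer, $\mathcal R_j=0$. For $i\in I_{l+1}$,

$$Z_i=\sum_js_{ij}(\eta_j+O_j+\Lambda Z_j+\mathcal R_j).\tag{11}$$

We claim that

$$\|Z_i\|_p\le C\sqrt{D_i},\qquad\|Z_i-Z_i^0\|_2\le C\big(\theta^{1/4}\sqrt{D_i}+D_i\big),\qquad|\mathbb E\Pi Z_i|\le C\theta^{1/4}\sum_js_{ij}D_j .\tag{12}$$

We argue by induction on the layers.

*First bound.* The $\eta_j$ are conditionally independent and centered, and the $O_j$ are mutually orthogonal. The Marcinkiewicz–Zygmund inequality in Hilbert space gives $\|\sum_js_{ij}(\eta_j+O_j)\|_p\le C\sqrt{q_i}$. On $\mathcal G_j$, we have $|\mathcal R_j|\le C|Z_j|^2$. Off $\mathcal G_j$, use $1\le|Z_j|^2/r^2$ and the boundedness of $\mathcal R_j$ in every $L^p$. So $\|\mathcal R_j\|_p\le C\|Z_j\|_{4p}^2\le CD_j$. Eq. (11) and concavity of the square root give the claim. In particular, $\mathbb P(\mathcal G_i^c)\le C_kD_i^k$ for every $k$.

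*Second bound.* Subtract Eq. (11) at $\theta=0$. By Eq. (10), the terms $\eta_j+O_j$ contribute at most $C\theta^{1/4}\sqrt{q_i}$. For the others, use $\|\Lambda-\Lambda^0\|_{\rm op}\le C\theta$, the bound $\|\mathcal R_j\|_2\le CD_j$ and the induction hypothesis.

*Third bound.* Since $\Pi O_j=0$ and $\Pi\Lambda=\Pi\Lambda\Pi$, it suffices to show that $|\mathbb E\Pi\mathcal R_j|\le C\theta^{1/4}D_j$. The map $\Pi\Psi_0$ is linear, so $|\Pi\mathcal R_j|\le C\theta|Z_j|^2$ on $\mathcal G_j$. Also $\Pi\mathcal R_j^0=0$, so Eq. (10) gives $\|\Pi\mathcal R_j\|_2\le C\theta^{1/4}$. The complement of $\mathcal G_j$ therefore contributes at most $C\theta^{1/4}\mathbb P(\mathcal G_j^c)^{1/2}\le C\theta^{1/4}D_j$.

### B.4 Proof of Lemma 3

For (b), use $\mathbb E\,a_i\cdot a_i'=1-\frac{\theta^2}2\mathbb E(G_i)_{22}$ and the third bound in Eq. (12).

For (c), let $\bar Z^l=\sum_{i\in I_l}t_iZ_i$. Eq. (11) gives

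$$\bar Z^{l+1}=\Lambda\bar Z^l+\sum_{j\in I_l}t_j(\eta_j+O_j+\mathcal R_j).$$

The last sum has $L^2$ norm at most $C(\sqrt V+D)$. Iterate up to $\bar Z^{L+1}=Z_o$.

For (a), let $i\in I_l$ with $l\ge2$. We first show that

$$\mathbb E[|\Theta_i|1_{S_i}1_{\mathcal G_i^c}]\le C\theta D_i^2.\tag{13}$$

The event $S_i$ depends only on the direction of the projection of $W_i$ onto the span of $a_i$ and $a_i'$. Given that direction, the second moment of $W_i$ is at most $2I$. The conditional probability of $S_i$ is at most $|a_i'-a_i|/\max(|a_i|,|a_i'|)$. So when this maximum exceeds $1/2$, the variable $\theta^{-1}\mathbb E_i[|\Theta_i|1_{S_i}]$ is dominated by one that is bounded in $L^2$. This case contributes at most $C\theta\,\mathbb P(\mathcal G_i^c)^{1/2}\le C\theta D_i^2$.

By exchangeability of the inputs, the case $|a_i|,|a_i'|\le1/2$ contributes at most $\mathbb E[w_i1_{S_i}1_{|a_i|\le1/2}]$. The polynomial $\Phi=|G_i^0-I|^6$ is shift-invariant, is bounded below when $|a_i|\le1/2$, and satisfies $\|\Phi\|_2\le CD_i^3$. Eq. (9) with $M=\max(1,1/D_i)$ completes the proof of Eq. (13).

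Now expand $\Xi_\theta$ around $X^{(l)}$, and call its quadratic term $\mathcal Q_\theta$. Off $\mathcal G_i$, the Taylor polynomial is $O(|Z_i|^3)$. The mean of the linear term is controlled by the third bound in Eq. (12). So, for $0\le\theta\le\pi$,

$$\mathbb E[\Xi_\theta(X_i)1_{\mathcal G_i}]=\Xi_\theta(X^{(l)})+\mathbb E\mathcal Q_\theta(Z_i)+O\big(\theta^{1/4}D_i+D_i^{3/2}\big).\tag{14}$$

By the first two bounds in Eq. (12), we may replace $\mathbb E\mathcal Q_\theta(Z_i)$ by $\mathbb E\mathcal Q_0(Z_i^0)$ within the same error. Since $\theta\,\Xi_\theta(X^{(l)})=\theta_l\Theta^{(l)}/\pi$, Eq. (13) then yields

$$\Delta_i(\theta)=-\mathbb E\mathcal Q_0(Z_i^0)+O\big(\theta^{1/4}D_i+D_i^{3/2}\big).$$

This proves $|\Delta_i|\le CD_i$.

Finally, on $\mathcal G_i^0$ and for small $\theta$, the computation of B.2 gives $\mathbb E_i[w_i1_{\hat S_i}]=\tan\theta\;\Xi_{\tan\theta}(X_i^0)$. The left side is nonnegative everywhere. Dividing by $\theta$ and letting $\theta\to0$, Lemma 1 gives

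$$\mathbb E[\Xi_0(X_i^0)1_{\mathcal G_i^0}]\le\frac1\pi\Big(l-\frac{q_i}3\Big).$$

Compare this with Eq. (14) at $\theta=0$, where $\Xi_0(X^{(l)})=l/\pi$. We obtain $-\mathbb E\mathcal Q_0(Z_i^0)\ge q_i/(3\pi)-CD_i^{3/2}$, which proves (a). ∎
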